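# What Extra Tuples Buy in Rank-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-regret minimization (RRM) query of Xiao and Li selects $r$ tuples so that the best selected tuple ranks as high as possible under the least favorable linear utility function. Let $\kappa(r)$ be the optimal rank. We ask what is gained, on a given dataset, by returning more than $r$ tuples, and answer this in every fixed dimension $d$. Write $h=\lfloor d/2\rfloor$.

The first gain is rank. Dividing $\kappa(r)$ by $\lambda$ takes, in the worst case, $\Theta(r\lambda)$ tuples for $d\le3$ and $\Theta(r^h\lambda\log\lambda)$ tuples for $d\ge4$.

The second gain is time, and it comes in steps. For $1\le j<h$, reaching rank $\kappa(r)$ with any budget between $C(r\log r)^j$ and $cr^{j+1}$ is equivalent, up to logarithmic factors, to computing the worst rank of one tuple over $d-j$ attributes. Each extra factor of about $r$ thus removes one attribute. At $Cr^h$ tuples the time falls to $O(n\log n)$. The equivalence uses no complexity hypothesis. The results extend to restricted function spaces that are polytopes. For other convex spaces, no bounded number of extra tuples guarantees any gain in rank.

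**Index Terms:** Top-$k$ query; Rank-regret; Resource augmentation; $\varepsilon$-net; Fine-grained complexity

## I. Introduction

A database often has to summarize many tuples for users whose preferences it does not know. Consider a booking site that shows ten hotels on its first page. Each visitor weighs price, location and comfort differently, and the site wants every visitor to see one of his or her top choices. If the page is enlarged, must the guarantee improve? And does it become easier to compute a page as good as the best page of ten?

Nanongkai et al. [18] measured such a summary by its loss in utility. Asudeh et al. [2] used rank instead and sought the smallest set that meets a rank threshold. Xiao and Li [21] fixed the size $r$ and minimized the rank, which is the RRM problem. They also introduced RRRM, in which the utility vector is restricted to a convex space. They showed that the optimum $\kappa(r)$ can be $\Omega(n/r)$ on $n$ tuples. Bounds of this kind, like those from $\varepsilon$-nets [14], [17], [19], compare $\kappa$ with $n$. Kupavskii and Zhivotovskiy [15] refined the net bounds using capacity parameters of the instance. None of these bounds compares the optima of two arbitrary budgets on one dataset.

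Existing algorithms in high-dimensional (HD) space already use extra tuples. MDRRR [2] reaches rank $\kappa(r)$ with $O(r\log r)$ tuples, but it enumerates all $k$-sets, whose number can exceed $n^{d-1}$ [20]. Reweighting [6], [10] with exact verification gives the same guarantee in $O(n^{d-1}\log n)$ time for $d\ge3$. The journal version [3] of [2] adds algorithms that relax the rank, the size or both. HDRRM [21] runs in $O(n\log^2n)$ time and competes with sets smaller than its output by a factor $O(\ln\ln n)$. Its guarantee holds for most utility functions, or up to an error in utility, so it does not bound the worst rank. To our knowledge, the dependence of the running time on the number of extra tuples has not been studied.

Our contributions are as follows, where $h=\lfloor d/2\rfloor$.

- We determine, up to constant factors, how many tuples are needed to divide $\kappa(r)$ by $\lambda$ (Theorem 1). For $d\le3$, a constant factor in size always halves the rank-regret. For $d\ge4$, the optimum can stay unchanged from $r$ to $\Omega(r^h)$ tuples.
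- We prove that any $N$ tuples can be extended to $O(N^j)$ tuples that serve *all* users as well as the original tuples serve an explicit set of users of codimension $j$ (Theorem 2).
- We reach rank $\kappa(r)$ with $O((r\log r)^j)$ tuples in $O(n^{d-1-j}\log n)$ expected time for $1\le j<h$, and with $O(r^h)$ tuples in $O(n\log n)$ expected time (Theorems 3 and 4). The case $j=1$ already saves a factor $n$ at the output size of MDRRR.
- We give converse reductions for all these steps (Theorem 5), and we identify the restricted spaces to which the results extend (Theorem 6).

## II. Problem Definition

Let $D$ be a dataset of $n$ tuples in $\mathbb R^d$, where $d\ge2$ is fixed. Repeated tuples are allowed. Utility vectors are scaled to lie in the simplex
$$\Delta=\{u\in\mathbb R^d: u\ge0,\ \textstyle\sum_i u[i]=1\}.$$
We regard a tuple $t$ as the affine function $t(u)=\sum_i u[i]t[i]$. Every affine function on $\Delta$ arises in this way. A common shift and positive scaling preserve all ranks, so the datasets constructed below can be placed in $[0,1]^d$.

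For $X\subseteq D$, put $X(u)=\max_{t\in X}t(u)$, with $\emptyset(u)=-\infty$. The tuples that outrank $X$ at $u$ form the set
$$\Gamma(X,u)=\{t\in D: t(u)>X(u)\}.$$
We write $o$ for the singleton $\{o\}$.

**Definition 1.** The rank-regret of $X$ at $u$ is $\nabla_u(X)=1+|\Gamma(X,u)|$. For $U\subseteq\Delta$, let $\nabla_U(X)=\max_{u\in U}\nabla_u(X)$. The RRM optimum is $\kappa(r)=\min_{|S|\le r}\nabla_\Delta(S)$.

**Definition 2 (Price).** For an integer $\lambda\ge2$, $P_d(r,\lambda)$ is the least $b$ such that every $d$-dimensional dataset satisfies $\kappa(b)\le\lceil\kappa(r)/\lambda\rceil$.

**Definition 3 (Augmented RRM).** For $b\ge r$, the problem $\mathrm{ARRM}_d(r,b)$ asks for $R\subseteq D$ with $|R|\le b$ and $\nabla_\Delta(R)\le\kappa(r)$.

**Definition 4 (Worst Rank).** Given a dataset over $e$ attributes and a tuple $o$, the problem $\mathrm{WR}_e$ asks for a vector $u$ that maximizes $\nabla_u(o)$. Equivalently, given $n$ affine functions on a simplex with $e$ vertices, find a point at which the largest number of them are positive.

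Asymptotic statements assume $r\ge2d$. Constants in size bounds depend only on $d$. Running times refer to the real RAM and treat $r$, $b$ and $\lambda$ as constants, as [21] does for $r$. Our randomized algorithms are always correct.

**Complexity Analysis:** For $e\ge3$, $\mathrm{WR}_e$ is solved in $O(n^{e-1})$ time by constructing an arrangement [12]. It is at least as hard as $e$-SUM. Indeed, take integer sets $A_1,\dots,A_e$ and a large simplex in the hyperplane $x_1+\dots+x_e=0$. For each $a\in A_l$, use the two functions $\frac1{2e}\pm(x_l-a)$. The optimum is $e+\sum_l|A_l|$ exactly when some choice of $a_l\in A_l$ sums to zero. Although 3SUM is now truly subquadratic [1], we know of no near-linear algorithm for $\mathrm{WR}_e$ with $e\ge3$.

**Standard Tools:** Call $N\subseteq M$ an *$\varepsilon$-net* of a weighted set $M\subseteq D$ if, for every $u$, the set $M\cap\Gamma(N,u)$ has at most an $\varepsilon$ fraction of the weight of $M$. Every $\varepsilon$-net for halfspaces has this property. Besides Helly's theorem, we use the following facts in fixed dimension.

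- **(F1)** Nets of size $O(\frac1\varepsilon\log\frac2\varepsilon)$ exist [14] and, for constant $\varepsilon$, can be computed in linear time [9]. For $d\le3$, nets of size $O(1/\varepsilon)$ exist [16], [17].
- **(F2)** For every small $\varepsilon$, some finite set in $\mathbb R^4$ needs $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ of its points to hit all halfspaces that contain at least an $\varepsilon$ fraction of it [19].
- **(F3)** A $d$-polytope with $N$ facets has $O(N^h)$ maximal chains of faces. This is the flag form of the upper bound theorem [5].
- **(F4)** A linear program can be solved, with an optimal basis, in linear time [9].
- **(F5)** A simplex whose interior is crossed by $m$ hyperplanes can be divided, in $O(m)$ time, into $O(1)$ simplices whose interiors are each crossed by at most $m/2$ of them [7].

## III. Theoretical Property

In this section we first decompose the function space according to a given tuple set. We then determine the price of a lower rank. Last, we show that extra tuples allow most users to be ignored.

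### A. Cells and Chains

Let $X$ consist of $N$ distinct tuples. If the polytope $\{u\in\Delta:o(u)=X(u)\}$ of a tuple $o\in X$ has dimension $d-1$, call it a *cell* with *owner* $o$. The cells cover $\Delta$.

A *$j$-chain* is a sequence $Q_1\supset\dots\supset Q_j$ in which $Q_1$ is a cell and each later member is a facet of its predecessor. Thus $\dim Q_j=d-j$. Every face has at most $N+d$ facets, so there are $O(N^j)$ $j$-chains.

A $d$-chain is a *flag*, and its last member is its *vertex*. The cells are the projections of the lower facets of $\{(u,y):u\in\Delta,\ X(u)\le y\le y_0\}$ for large $y_0$. By (F3), there are $O(N^h)$ flags.

**Lemma 1.** *Choose a point $x_Q$ in every face $Q$ of every cell. For each $u\in\Delta$ and $1\le j\le d$, there are a $j$-chain and a point $v\in Q_j$ with $u\in\mathrm{conv}\{x_{Q_1},\dots,x_{Q_{j-1}},v\}$. Moreover,*
$$\Gamma(X,u)\subseteq\Gamma(X,v)\cup\bigcup_{l<j}\Gamma(X,x_{Q_l}).\tag{1}$$

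*Proof.* For $j=1$, take $v=u$. To pass from $j$ to $j+1$, follow the ray from $x_{Q_j}$ through $v$ to its last point $v'$ in $Q_j$. If $v=x_{Q_j}$, use any ray in the affine hull of $Q_j$. Then $v'$ lies on a facet $Q_{j+1}$, and $v$ lies between $x_{Q_j}$ and $v'$. Inclusion (1) holds because $t(\cdot)-X(\cdot)$ is affine on $Q_1$ for every tuple $t$. ∎

Suppose each $x_Q$ is a vertex of $Q$. The case $j=d$ shows that the sets $\mathrm{conv}\{x_{Q_1},\dots,x_{Q_d}\}$ cover $\Delta$. The full-dimensional ones already do so, and we call them *flag simplices*. Each inherits the owner of its cell. The construction also works with any full-dimensional simplex in place of $\Delta$.

**Lemma 2.** *Let $\sigma\subseteq\Delta$ be a simplex, and let $o$ satisfy $\nabla_v(o)\le k$ at every vertex $v$ of $\sigma$. For each integer $\lambda\ge1$, some set $R$ of $O(\lambda\log2\lambda)$ tuples has $\nabla_\sigma(R)\le\lceil k/\lambda\rceil$. For $d\le3$, $O(\lambda)$ tuples suffice.*

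*Proof.* Let $M$ be the union of $\Gamma(o,v)$ over the vertices, so $|M|\le d(k-1)$. Every tuple that outranks $o$ somewhere in $\sigma$ belongs to $M$. Let $R$ consist of $o$ and a $\frac1{d\lambda}$-net of $M$. Then $\nabla_\sigma(R)\le1+\lfloor(k-1)/\lambda\rfloor=\lceil k/\lambda\rceil$. ∎

### B. The Price of a Lower Rank

Both of our lower bounds use a few *guard* tuples to keep many clusters of tuples from interacting.

**Lemma 3.** *Let $1\le i\le h$. There are a set $G$ of at most $r-1$ tuples, a number $\eta>0$, and $F=\Omega(r^i)$ pairs $(f_a,\tau_a)$ with the following properties.*

1. *$f_a$ is an affine function, and $\tau_a$ is a simplex with $d-i+1$ vertices in the interior of $\Delta$.*
2. *$f_a\le G$ on $\Delta$, with equality on $\tau_a$.*
3. *The sets $W_a=\{u\in\Delta:f_a(u)+2\eta\ge G(u)\}$ are pairwise disjoint.*

*Proof.* Use coordinates $x_1,\dots,x_i$, $y_1,\dots,y_{i-1}$, $z_1,\dots,z_{d-2i}$ on $\mathbb R^{d-1}$, and put $y_i=0$. Let $q\ge3$ be the largest odd integer with $iq\le r-1$. The guards are
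$$g_{l,c}=y_l+2cx_l-c^2\qquad(1\le l\le i,\ 1\le c\le q).$$
For fixed $l$, the best guard is the one whose integer $c$ is nearest to $x_l$. For $a\in\{2,4,\dots,q-1\}^i$, put $f_a=\frac1i\sum_l g_{l,a_l}$. There are $F=((q-1)/2)^i$ such functions, and each is at most $G$.

Equality $f_a=G$ holds exactly when
$$|x_l-a_l|\le\tfrac12\ \text{ for all } l,\qquad g_{1,a_1}=\dots=g_{i,a_i}.$$
The inequalities make these contact sets pairwise disjoint. The equations determine $y$ as an affine function of $x$, so each contact set contains a simplex $\tau_a$ of dimension $d-i$. Identify $\Delta$ affinely with a simplex whose interior contains every $\tau_a$.

For $a\ne a'$, the function $\max(G-f_a,\,G-f_{a'})$ has a positive minimum on $\Delta$. Choose $2\eta$ below all these minima. ∎

Let each $\Phi_a$ be a finite family of affine functions that are at most 2 on $\Delta$. To *plant* these families is to form the dataset consisting of $G$ and the clusters $C_a=\{f_a+\eta\varphi:\varphi\in\Phi_a\}$. Lemma 3 gives two properties.

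- **(P1)** Each set $\Gamma(G,u)$ lies in one cluster and contains only tuples with $\varphi(u)>0$.
- **(P2)** For $u\in W_a$, no tuple outside $C_a$ exceeds $G(u)$. For $u\in\tau_a$, every tuple of $C_a$ with $\varphi(u)>0$ exceeds $G(u)$.

**Theorem 1.** *We have*
$$P_d(r,\lambda)=\begin{cases}\Theta(r\lambda)&d=2,3,\\ \Theta(r^h\lambda\log\lambda)&d\ge4.\end{cases}$$
*For $d\ge4$ and large $r$, some dataset has $\kappa(r)=\kappa(b)>1$ with $b=\Omega(r^h)$.*

*Proof.* For the upper bound, take an optimal set of at most $r$ tuples. Apply Lemma 2, with $k=\kappa(r)$, to each of its $O(r^h)$ flag simplices and the owner of that simplex.

For the lower bound, we first choose a dataset $E$, of some size $m$, and a number $s\ge1$ with this property: every subset of $E$ with fewer than $s$ tuples is outranked, at some $u\in\Delta$, by at least $2m/\lambda$ tuples of $E$.

- For $d\ge2$, take $m=\lambda$ equally spaced points on a quarter circle, as in [21]. Any two consecutive points are the top two for some $u$, so $s=\lfloor\lambda/2\rfloor$ works.
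- For $d\ge4$ and large $\lambda$, use (F2) with $\varepsilon=2/\lambda$. Divide the halfspaces into 16 classes by the signs of their inner normals. One class needs $s=\Omega(\lambda\log\lambda)$ points. Reflect coordinates so that its normals are non-negative.

In both cases, any further attributes are set to zero.

Apply Lemma 3 with $i=h$. Near a point of $\tau_a$, choose a full-dimensional simplex $\sigma_a\subset\Delta$ on which $f_a+\eta/2>G$. Let $\pi_a$ be an affine bijection taking $\sigma_a$ onto $\Delta$. Plant
$$\Phi_a=\{1+\rho\,(t\circ\pi_a):t\in E\},$$
where $\rho>0$ is so small that these functions lie in $[\frac12,\frac32]$ on $\Delta$.

By (P1), $\kappa(r)\le\nabla_\Delta(G)\le m+1$. By (P2), at $u\in\sigma_a$ the cluster $C_a$ occupies the top $m$ positions, in the order that $E$ has at $\pi_a(u)$. A set with fewer than $s$ tuples in some cluster therefore has rank-regret at least
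$$1+2m/\lambda>\lceil(m+1)/\lambda\rceil.$$
Hence $P_d(r,\lambda)\ge sF$.

Finally, a set of fewer than $F$ tuples misses a cluster entirely. Thus $\kappa(b)=m+1$ whenever $r\le b<F$. ∎

### C. Reduction to a Skeleton

For $1\le j\le d-1$, let the *skeleton* $\mathrm{Sk}_j(X)$ be the union of the $(d-1-j)$-dimensional faces of the cells of $X$. The worst user for $X$ need not lie in the skeleton. The next theorem shows that a few extra tuples take care of all users outside it, with no loss in rank.

**Theorem 2.** *For every $X\subseteq D$ with $N$ distinct tuples and $1\le j\le d-1$, there is a set $R$ with $X\subseteq R\subseteq D$, $|R|=O(N^j)$ and*
$$\nabla_\Delta(R)\le\nabla_{\mathrm{Sk}_j(X)}(X).$$

*Proof.* Say that $Y\subseteq D$ *covers* a face $Q$ if $Y(u)>X(u)$ for all $u\in Q$. Since $X(\cdot)$ is affine on $Q$, the sets $\{u\in Q:t(u)\le X(u)\}$ are convex. By Helly's theorem, every cover contains a cover of at most $d$ tuples.

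For each face $Q$, take a maximal family of pairwise disjoint covers of at most $d$ tuples each, and let $M_Q$ be its union. By maximality, $D\setminus M_Q$ does not cover $Q$. So there is a point $x_Q\in Q$ with
$$\Gamma(X,x_Q)\subseteq M_Q.\tag{2}$$
Each cover contains a tuple that outranks $X$ at any given point of $Q$. Hence
$$|\Gamma(X,v)\cap M_Q|\ge|M_Q|/d\qquad\text{for all }v\in Q.\tag{3}$$

Form $R$ by adding to $X$, for every $j$-chain, a $\frac1{dj}$-net of $M_{Q_1}\cup\dots\cup M_{Q_j}$. Each net has constant size, so $|R|=O(N^j)$.

Fix $u\in\Delta$. Lemma 1, applied with the points $x_Q$, gives a $(j+1)$-chain and a point $v\in Q_{j+1}\subseteq\mathrm{Sk}_j(X)$. Put $M=M_{Q_1}\cup\dots\cup M_{Q_j}$. By (1) and (2),
$$\Gamma(R,u)\setminus M\subseteq\Gamma(X,v)\setminus M.$$
The point $v$ lies in every $Q_l$. The net property and (3) therefore give
$$|\Gamma(R,u)\cap M|\le\frac{|M|}{dj}\le\max_{l\le j}\frac{|M_{Q_l}|}{d}\le|\Gamma(X,v)\cap M|.$$
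Adding the two parts gives $\nabla_u(R)\le\nabla_v(X)$. ∎

## IV. Algorithms in HD

We present two algorithms for ARRM. SKRRM examines only a skeleton and uses $O((r\log r)^j)$ tuples. LCRRM examines only finitely many vertices and uses $O(r^h)$ tuples. We then prove the converse reductions and turn to RRRM.

### A. Algorithm Preparation

Both algorithms use the reweighting scheme of Clarkson [10] and of Brönnimann and Goodrich [6]. Put $T=\lfloor6r\ln n\rfloor+1$.

**Lemma 4.** *Start with unit weights on $D$. In each of $T$ rounds, choose $X$ and $v$ such that $\Gamma(X,v)$ has at most a $\frac1{2r}$ fraction of the weight, and double the weights in $\Gamma(X,v)$. Then $\nabla_v(X)\le\kappa(r)$ in some round.*

*Proof.* Suppose not, and let $S$ be an optimal set of at most $r$ tuples. In every round $\nabla_v(S)<\nabla_v(X)$, so $S(v)>X(v)$ and some tuple of $S$ is doubled. One tuple of $S$ thus reaches weight at least $2^{T/r}$. The total weight is at most $n(1+\frac1{2r})^T\le n\exp(\frac T{2r})$. Hence $(\ln2-\frac12)T\le r\ln n$, which is impossible because $\ln2-\frac12>\frac16$. ∎

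Next we make Theorem 2 efficient. The probability estimate is the sampling lemma of Gärtner and Welzl [13].

**Lemma 5.** *For constant $N$, the set $R$ of Theorem 2 can be computed in $O(n\log^2n)$ expected time.*

*Proof.* By (F1), it suffices to compute $M_Q$ for one face $Q$. To test a nonempty set $Y$, minimize $Y(u)-X(u)$ over $Q$. By (F4), this decides in linear time whether $Y$ covers $Q$, and if so it yields a cover of at most $d$ tuples.

Start with $H=D$, and repeat the following while $H$ covers $Q$. For each power of two $g\le n$, assign the tuples of $H$ independently and uniformly to $g$ groups, and extract a small cover from each group that covers $Q$. Keep the covers for the $g$ that yields the most, and delete their tuples from $H$. A repetition takes $O(n\log n)$ time. On termination the kept covers form a maximal disjoint family.

Let $m=\min_{v\in Q}|\Gamma(X,v)\cap H|\ge1$ at the start of a repetition. Let $g$ be the largest power of two not exceeding $\max(1,\frac m{2d})$. We claim that each group $Y$ covers $Q$ with probability at least $\frac12$. This is clear for $g=1$, so assume $g\le\frac m{2d}$.

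Let $x(Y)$ be the lexicographically least point of $\{u\in Q:Y(u)\le X(u)\}$, or $\infty$ if there is none. By Helly's theorem, some subset of $Y$ with at most $d$ tuples has the same value of $x$. For $t\in H$, let $\mathcal E_t$ be the event $x(Y\setminus\{t\})\ne x(Y\cup\{t\})$. It is independent of whether $t\in Y$, and it holds for at most $d$ tuples of $Y$. Therefore
$$\frac1g\sum_{t\in H}\Pr[\mathcal E_t]\le d.$$
If $Y$ is not a cover, then $\mathcal E_t$ holds for every $t\in\Gamma(X,x(Y))\cap H$, and there are at least $m$ such tuples. So $Y$ fails with probability at most $dg/m\le\frac12$.

A repetition thus deletes at least $g/2\ge\frac m{8d}$ covers in expectation. Each deleted cover lowers $m$ by at least one. The expected value of $m$ shrinks by a factor $1-\frac1{8d}$ per repetition, so the expected number of repetitions is $O(\log n)$. ∎

The last tool is a variant of shallow cuttings [16], proved by two-level sampling [8], [11]. We include a proof because we need owners and allow degenerate data.

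**Lemma 6.** *Given a probability distribution $\mu$ on $D$, one can compute in $O(n)$ expected time $O(r^h)$ pairs $(\sigma,o)$, with $o\in D$, such that the simplices $\sigma$ cover $\Delta$ and $\mu(\Gamma(o,u))\le\frac1{2r}$ for all $u\in\sigma$.*

We call such a collection a *light cover*.

*Proof.* Put $s=2dr$ and draw $2s$ tuples independently from $\mu$. Let $X$ be the set of distinct tuples drawn, and let $X'$ be the set from the first $s$ draws. The *type* of a flag consists of its owner $o$ and the affine hulls of its members. A type $\theta$ determines the vertex $v$, and hence the number $p_\theta=\mu(\Gamma(o,v))$. Distinct flags of $X$ have distinct types. We first show that
$$\mathbb E\sum_{\theta\text{ occurs in }X}(1+sp_\theta)^d=O(r^h).\tag{4}$$

Consider a flag of $X$. Each $Q_{l+1}$ is cut out of $Q_l$ by making one inequality tight, either an inequality of $\Delta$ or $o\ge t$ for some $t\in X$. Let $Y$ consist of $o$ and these tuples $t$, so $|Y|\le d$.

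If $Y\subseteq X'$, then the same type occurs in $X'$. Indeed, the cell of $o$ for $X'$ contains $Q_1$ and satisfies the chosen inequalities. Making them tight in order gives faces that contain the $Q_l$ and have the same affine hulls.

A random permutation of the draws places $Y$ in the first half with probability at least $(\frac{s-d}{2s})^d\ge4^{-d}$. Also, when $\theta$ occurs in $X$, the second half avoids $\Gamma(o,v)$. Hence
$$\Pr[\theta\text{ occurs in }X]\le4^d(1-p_\theta)^s\Pr[\theta\text{ occurs in }X'].$$
The product $(1+sp)^d(1-p)^s$ is bounded by a constant, and $X'$ has $O(r^h)$ flags. This proves (4). We redraw until the sum is at most twice its bound, which takes $O(1)$ expected trials of $O(n)$ time each.

Now let $x_Q$ be a vertex of $Q$ that minimizes $\mu(\Gamma(X,\cdot))$. Consider a flag simplex $\sigma$ of type $\theta$ with owner $o$. The vertex of the flag is a vertex of every $Q_l$. Therefore $M=\bigcup_l\Gamma(o,x_{Q_l})$ has weight at most $dp_\theta$.

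Let $Z$ consist of $o$ and a $\frac1{1+sp_\theta}$-net of the weighted set $M$. For $u\in\sigma$,
$$\mu(\Gamma(Z,u))\le\frac{dp_\theta}{1+sp_\theta}\le\frac1{2r}.$$
Output the flag simplices of $Z$ inside $\sigma$, with their owners. Since $|Z|=O((1+sp_\theta)^2)$, there are $O((1+sp_\theta)^d)$ of them. Summing over the flags of $X$ gives $O(r^h)$ pairs. ∎

### B. Algorithm Description

> **Algorithm 1: SKRRM**
> **Input:** $D$, $r$, $j$
> 1. Give every tuple weight 1, and run lines 2–4 for $T$ rounds.
> 2. Compute a $\frac1{2r}$-net $X$ of the weighted dataset.
> 3. Find $v\in\mathrm{Sk}_j(X)$ that maximizes $\nabla_v(X)$.
> 4. Record $X$ with the value $\nabla_v(X)$, and double the weights in $\Gamma(X,v)$.
> 5. For the recorded $X$ of least value, return the set $R$ of Theorem 2.

**Theorem 3.** *For $1\le j<h$, SKRRM returns $O((r\log r)^j)$ tuples with rank-regret at most $\kappa(r)$. It makes $O(\log n)$ calls to $\mathrm{WR}_{d-j}$ on $n$ functions and uses $O(n\log^2n)$ further expected time. In particular, it runs in $O(n^{d-1-j}\log n)$ expected time.*

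*Proof.* By Lemma 4, the set selected in line 5 satisfies $\nabla_{\mathrm{Sk}_j(X)}(X)\le\kappa(r)$. It has $O(r\log r)$ tuples, so Theorem 2 gives the bounds on rank and size.

To execute line 3, divide each face of the skeleton into simplices with $d-j$ vertices. Their number does not depend on $n$. On each of them $X(\cdot)$ equals one owner $o$, and the functions $t-o$ form an instance of $\mathrm{WR}_{d-j}$. Lines 2 and 4 take $O(n)$ time per round, and Lemma 5 handles line 5. The last statement follows because $d-j\ge3$. ∎

> **Algorithm 2: LCRRM**
> **Input:** $D$, $r$, an integer $\lambda\ge1$
> 1. Give every tuple weight 1, and run lines 2–4 for $T$ rounds.
> 2. Compute a light cover for the normalized weights.
> 3. Over its pairs $(\sigma,o)$ and the vertices $v$ of $\sigma$, maximize $\nabla_v(o)$.
> 4. Record the cover with this value, and double the weights in the maximizing $\Gamma(o,v)$.
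> 5. For the recorded cover of least value, apply Lemma 2 to every pair and return the union.

**Theorem 4.** *LCRRM returns $O(r^h\lambda\log2\lambda)$ tuples with rank-regret at most $\lceil\kappa(r)/\lambda\rceil$ in $O(n\log n)$ expected time.*

*Proof.* By Lemma 4, the selected cover has $\nabla_v(o)\le\kappa(r)$ at every vertex of every pair. Lemmas 2 and 6 give the bounds on rank and size. Each round, and line 5, takes $O(n)$ expected time. ∎

For $\lambda=1$, this solves ARRM with $O(r^h)$ tuples. For $d\ge4$ and $\lambda\ge2$, its output size matches the lower bound of Theorem 1.

### C. Converse Reductions

An ARRM solver does not report $\kappa(r)$, and evaluating its output is itself a worst-rank computation. We therefore use only the information of which tuples it leaves out.

Fix $1\le j<h$ and put $e=d-j$. Apply Lemma 3 with $i=j+1$. Then $F=\Omega(r^{j+1})$, and each $\tau_a$ has $e$ vertices. Assume $r\le b<F$.

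**Lemma 7.** *Given $F$ instances of $\mathrm{WR}_e$ with $n$ functions each, one call to $\mathrm{ARRM}_d(r,b)$ on $O(n)$ tuples identifies an instance whose removal does not change the largest optimum.*

*Proof.* Let $\mathrm{opt}_a$ be the largest number of simultaneously positive functions in instance $a$. Build a family $\Phi_a$ as follows.

1. Transfer instance $a$ affinely to $\tau_a$.
2. Add $n+1$ copies of each of the $e$ barycentric coordinates of $\tau_a$.
3. Extend all functions to $\Delta$ by projecting onto the affine hull of $\tau_a$. Scale them by positive factors so that they are at most 2 on $\Delta$.
4. Add the constant function 2.

Positivity is an open condition, so $\mathrm{opt}_a$ is attained in the relative interior of $\tau_a$. At a point that projects outside this interior, at least $n+1$ of the added copies are non-positive. Hence the largest number of positive members of $\Phi_a$ at a point of $\Delta$ is
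$$k_a=1+e(n+1)+\mathrm{opt}_a,$$
and it is attained on $\tau_a$.

Plant the families and call the solver. Since $b<F$, its output $R$ misses some cluster $C_a$. We remove instance $a$.

Suppose that $a$ were the unique instance with the largest optimum. The tuple $f_a+2\eta$ belongs to $C_a$, and no member of $C_a$ ever outranks it. The set $G\cup\{f_a+2\eta\}$ has at most $r$ tuples, so (P1) gives
$$\kappa(r)\le1+\max_{a'\ne a}k_{a'}\le k_a.$$
But (P2) gives $\nabla_\Delta(R)\ge1+k_a$, which contradicts the solver's guarantee. ∎

We use this lemma to prune a self-reduction tree, an idea known from the theory of selective and approximable sets [4].

**Theorem 5.** *There is a constant $c=c(d)>0$ such that, for $1\le j<h$ and $r\le b\le cr^{j+1}$, the problem $\mathrm{WR}_{d-j}$ on $n$ functions reduces deterministically to $O(\log n)$ calls to $\mathrm{ARRM}_d(r,b)$ on $O(n)$ tuples, with $O(n\log n)$ further time.*

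*Proof.* Choose $c$ so that $b<F$. Maintain a list of fewer than $F$ simplices, one of which contains an optimal point. Initially it holds the input simplex.

In each phase, subdivide every listed simplex by (F5), using the zero hyperplanes of the non-constant input functions. Each new simplex, with all $n$ functions, is an instance of $\mathrm{WR}_{d-j}$. While at least $F$ simplices remain, apply Lemma 7 to any $F$ of them. This preserves the invariant. A phase takes $O(1)$ calls and $O(n)$ time.

After $\lfloor\log_2n\rfloor+1$ phases, no hyperplane crosses the interior of a listed simplex. A function that is positive anywhere on such a simplex is positive at its centroid. Return the best centroid. ∎

### D. Comparison

Table I collects the results for $d\ge4$. Here $c$ and $C$ depend only on $d$, and the ranges are nonempty for large $r$.

**Table I. Reaching rank $\kappa(r)$ for all utility functions**

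| Method | Output budget $b$ | Time | ARRM is equivalent to |
|---|---|---|---|
| MDRRR [2] | $O(r\log r)$ | at least the number of $k$-sets | |
| Reweighting [6], [10] | $O(r\log r)$ | $O(n^{d-1}\log n)$ | |
| SKRRM, $j=1$ | $Cr\log r\le b\le cr^2$ | $O(n^{d-2}\log n)$ | $\mathrm{WR}_{d-1}$ |
| SKRRM, $j<h$ | $C(r\log r)^j\le b\le cr^{j+1}$ | $O(n^{d-1-j}\log n)$ | $\mathrm{WR}_{d-j}$ |
| LCRRM | $b\ge Cr^h$ | $O(n\log n)$ | |

By Theorems 3 and 5, the two problems in each SKRRM row have the same optimal exponent of $n$, whatever that exponent is. For $d=8$, our exponents are 6, 5, 4 and 1 at budgets of about $r$, $r^2$, $r^3$ and $r^4$. Unless $\mathrm{WR}_{\lceil d/2\rceil+1}$ has a near-linear algorithm, the budget needed for near-linear time is $\Theta(r^h)$.

### E. Modifications for RRRM

Let $\mathbb U\subseteq\Delta$ be closed, convex and of dimension $d-1$. Define $\kappa$, the price and ARRM with $\nabla_{\mathbb U}$ in place of $\nabla_\Delta$.

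**Theorem 6.** *If $\mathbb U$ is a polytope, Theorems 1–5 hold with constants that also depend on its number of facets. Otherwise, for all $b,m\ge1$, some dataset has $\kappa(1)=\kappa(b)=m+1$. Thus the price is finite if and only if $\mathbb U$ is a polytope.*

*Proof.* For a polytope, form the cells inside $\mathbb U$. This adds a constant number of inequalities, so the counts of chains and flags keep their orders. In Lemma 3, choose coordinates so that every $\tau_a$ lies in the interior of $\mathbb U$. In Theorem 1, take $\sigma_a\subset\mathbb U$ and still map it onto $\Delta$. The remaining arguments are unchanged.

If $\mathbb U$ is not a polytope, it has infinitely many extreme points. By Straszewicz's theorem, the exposed points are dense among them, so we may choose $b+1$ exposed points $p_a$. Let $f_a$ be an affine function that vanishes at $p_a$ and is negative on the rest of $\mathbb U$. By compactness, the sets $\{u\in\mathbb U:f_a(u)+\eta\ge0\}$ are pairwise disjoint for small $\eta>0$.

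Let $D$ consist of the zero tuple and a cluster of $m$ copies of $f_a+\eta$ for each $a$. The zero tuple has rank-regret $m+1$. Any $b$ tuples miss some cluster $a$, and that whole cluster outranks them at $p_a$. ∎

## V. Conclusion

We determined what extra tuples buy in rank-regret minimization. The number $r^{\lfloor d/2\rfloor}$ is the worst-case order of the budget needed to halve the optimal rank-regret of $r$ tuples. The same budget allows that optimum to be matched in near-linear time. Below it, each factor of about $r$ removes one attribute from the equivalent worst-rank problem. Restricting users to a polytope preserves these results, while any other full-dimensional closed convex restriction can make every fixed number of extra tuples useless.

The results are theoretical, and the algorithms have not been evaluated experimentally. The complexity of ARRM remains open for budgets below $Cr\log r$ when $d\ge4$, and in the windows between $cr^j$ and $C(r\log r)^j$ for $2\le j<h$.
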